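# Breaking the Stretch Barrier for Optimal Transport in Two Scans of the Cost Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal transport (OT) between two $n$-point distributions in a metric space has $n^2$ ground costs, often too many to store or to recompute repeatedly. A recent compression scheme scans these costs at most twice, keeps $O(kn^{1+1/k})$ of them, and loses a factor $2k-1$. We show that this loss is avoidable when the compression may depend on the distributions. We obtain two results.

First, for every fixed $\varepsilon>0$, we compute a $(1+\varepsilon)$-approximate transport plan with at most $2n^2$ distance evaluations, $n^{1+o(1)}$ space and optimal $O(n^2)$ time. The metric and the marginals are arbitrary, and there is no additive error.

Second, a simpler algorithm attains ratio $1+2/s+o(1)$ in the same space, using $s$ scans and $o(n^2)$ further evaluations.

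## 1 Introduction

Optimal transport compares two distributions through the cheapest way of moving one onto the other. Let $\mu$ and $\nu$ be supported on disjoint $n$-point sets $A$ and $B$, and let $d$ be a metric on $X=A\cup B$. The 1-Wasserstein distance is

$$\mathrm{OPT}=\min_{\pi\in\Pi(\mu,\nu)}\sum_{a\in A,\,b\in B}\pi(a,b)\,d(a,b),$$

where $\Pi(\mu,\nu)$ is the set of plans with marginals $\mu$ and $\nu$. An *evaluation* returns the distance between two points of $X$ in constant time. A *scan* evaluates all of $A\times B$ in an arbitrary order. We assume that distances are polynomially bounded positive integers and that masses have a polynomially bounded common denominator.

Every constant-factor approximation needs $\Omega(n^2)$ evaluations [5]. Minimum-cost flow gives an exact plan in $n^{2+o(1)}$ time [10], but stores the whole matrix.

One way to save space is to distort the costs, as in the distance oracles of Thorup and Zwick [19]. Agarwal et al. [1] obtain a constant-factor approximation for OT in this way. Our starting point is the main result of [2, Theorems 1 and 2]. After at most two scans, and in $O(kn^{1+1/k})$ expected space, it returns a plan of cost at most $(2k-1)\mathrm{OPT}+\varepsilon\operatorname{diam}(X)$.

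Another way is to read the costs many times. Building on Becker et al. [7], Assadi et al. [4] reach ratio $1+\varepsilon$ in near-linear space with $\varepsilon^{-1}\log^{O(1)}n$ scans. Van den Brand, Song and Weng [11] solve minimum-cost flow in $\widetilde O(n^{3/2})$ space with $\widetilde O(\sqrt n)$ scans.

Fewer evaluations suffice for additive error. Beretta and Rubinstein [8] estimate OPT additively in subquadratic time. Farhadi, Hajiaghayi and Mahdavi [14] find a $(1-\varepsilon)$-approximate maximum-weight matching in one random-order pass, which yields an additive plan for uniform marginals. Neither result bounds the ratio when OPT is much smaller than the diameter.

We make two contributions.

**Contribution 1: Near-Optimal Transport in Two Scans.**

**Theorem 1.** *For every fixed $\varepsilon>0$, a randomized algorithm returns, with probability at least $1-\varepsilon$, a transport plan of cost at most $(1+\varepsilon)\mathrm{OPT}$. It uses $n^{1+o(1)}$ space, $O(n^2)$ time and at most $2n^2$ evaluations. All but $\varepsilon n^2$ of the evaluations occur within two scans.*

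Compared with [2], the ratio falls from $2k-1$ to $1+\varepsilon$, the additive term disappears, and the space is smaller for every fixed $k$. Compared with [4], the number of evaluations falls from $\varepsilon^{-1}n^2\log^{O(1)}n$ to $2n^2$.

**Contribution 2: A Trade-off with Absolute Constants.** The constants in Theorem 1 grow like an iterated tower in $1/\varepsilon$. Those in our second result are absolute.

**Theorem 2.** *For every integer $1\le s\le\log n$, a plan of cost at most $(1+2/s+O(1/\log n))\mathrm{OPT}$ can be computed with $s$ scans. In expectation, the algorithm uses $O(n^2/\log n)$ further evaluations, $O(sn^2)$ time and $n^{1+o(1)}$ space.*

Unlike the representation in [2], ours depends on $\mu$ and $\nu$, and our solver continues to evaluate distances after the scans. We claim no bound on parallel time and report no experiments.

**Techniques:** We use the landmark construction of [2, 19] with $n/\operatorname{polylog}n$ landmarks. Their rows are too many to store, but few enough to reread. Clarkson's reweighting [13] then produces a dual solution with few violated pairs, and a scan collects those pairs. Assadi, Hoppenworth and Sundaresan [3] previously combined such reweighting with a spanner for shortest paths.

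For Theorem 1, we isolate the points whose mutual distances cannot be reread cheaply. They form an additive matching problem, which interacts with the other points only through a few hubs. We simulate a primal-dual algorithm for this problem at randomly sampled vertices. The samples determine a sparse filter, and the second scan collects the pairs that pass it. The simulation follows the local algorithms of Parnas and Ron [17] and their nested use in [8, 9]. The filter is inspired by the containers of Kleitman and Winston [16].

## 2 Landmarks and a Low-Space Solver

**Flows and potentials.** A *demand* is a vector $q\in\mathbb R^X$ with sum zero. Write $m=\mu-\nu$. For a set $G$ of unordered pairs, let $\|q\|_G$ be the least cost of a flow along $G$ with net outflow $q$. The *stretch* of a potential $\phi\in\mathbb R^X$ on a pair $(u,v)$ is $|\phi(u)-\phi(v)|/d(u,v)$. Call $\phi$ *$G$-feasible* if its stretch on $G$ is at most 1. By duality, $\|q\|_G$ is the maximum of $\langle q,\phi\rangle$ over $G$-feasible $\phi$.

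Decomposing a flow for $m$ into paths and shortcutting them gives a plan of no greater cost. With dynamic trees [18], this takes time near-linear in the support of the flow. We use two further results.

- With polynomially bounded integer data, minimum-cost flows on $E$ edges can be computed in $E^{1+o(1)}$ time. So can shortest paths with negative lengths [10].
- One pass over an unweighted graph, with constant amortized time per edge, builds a $(2k-1)$-spanner in $O(kn^{1+1/k})$ expected space [6]. Applying this to dyadic length classes gives an $O(\log n)$-spanner of a weighted graph in $O(n\log^2n)$ expected space.

We treat random reals and intermediate demands as exact. Rounding them to $O(\log n)$ bits causes inverse-polynomial errors, which are negligible because $\mathrm{OPT}\ge1$.

**Landmarks.** Let $\kappa=\log^{-8}n$ and choose $\lceil2\kappa n\rceil$ landmarks uniformly from $X$. Let $\ell_u$ be the landmark nearest to $u$, and put $r_u=d(u,\ell_u)$. Then $|r_u-r_v|\le d(u,v)$. Every pair $(u,v)$ is joined through a landmark by a path of length at most

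$$d(u,v)+2\min(r_u,r_v).\tag{1}$$

A pair is *local* if $d(u,v)<\max(r_u,r_v)$. In expectation, at most $1/\kappa$ points are closer to $u$ than $\ell_u$ is, so there are $O(n/\kappa)$ local pairs. For a non-local pair, (1) is at most $3d(u,v)$.

Let $G$ contain all pairs with a landmark endpoint, and suppose that membership in $G$ can be tested with $O(1)$ evaluations and $O(\log n)$ time. A *sweep* lists the pairs of $G$ with their lengths.

**Lemma 1.** *Given a demand $q$ and $1\le s\le\log n$, we can compute a flow $f$ for $q$ in $G$ and a potential $\phi$ such that $\mathrm{cost}(f)\le\langle q,\phi\rangle$ and $\phi$ has stretch at most $1+2/s+O(1/\log n)$ on $G$. This takes $s$ sweeps and, in expectation, $O(n^2/\log n)$ further evaluations and time, and $n^{1+o(1)}$ space.*

*Proof.* The first sweep stores the local pairs of $G$. These and the landmark pairs form the *core*, which is a 3-spanner of $G$. Store an $O(\log n)$-spanner $H$ of the core.

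For a set $\Gamma$ of pairs, let $\phi_\Gamma$ be the lexicographically largest $(H\cup\Gamma)$-feasible maximizer of $\langle q,\cdot\rangle$ that vanishes at a fixed point. It is obtained from an optimal flow by a shortest-path computation in the residual graph. Its stretch on $G$ is $O(\log n)$.

We run $s$ stages. Each stage gives every pair of $G$ the initial weight $w_e=n^{-2}$ and performs $\lceil\log^3n\rceil$ rounds. A non-core pair is *frozen* once its weight exceeds $\kappa$. A round has three steps.

1. Put each unfrozen pair in $\Gamma$ independently with probability $\min(1,w_e)$.
2. Compute and store $\phi_\Gamma$.
3. Double the weight of each unfrozen pair that $\phi_\Gamma$ violates, that is, stretches by more than 1.

*Total weight.* We argue as in the sampling lemma of [15]. An unfrozen pair with $w_e\ge1$ is always sampled and so is never violated. For an unfrozen pair with $w_e<1$,

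$$w_e\Pr[\phi_\Gamma\text{ violates }e]\le w_e\Pr[\phi_{\Gamma\setminus e}\text{ violates }e]=\Pr[e\in\Gamma,\ \phi_{\Gamma\setminus e}\ne\phi_\Gamma].$$

At most $2n$ constraints determine $\phi_\Gamma$, and only the removal of one of them can change it. Each round therefore adds at most $2n$ to the expected total weight. So each sample has expected size $O(n\log^3n)$, and a stage freezes $O(\kappa^{-1}n\log^3n)$ pairs in expectation.

*Stretch.* Let $\phi_j$ be the average potential of stage $j$. A pair that is never frozen in this stage is violated in at most $2\log n+1$ rounds. Its stretch under $\phi_j$ is thus at most $1+\tau$, where $\tau=O(1/\log n)$. This applies to every core pair, so $\phi_j$ has stretch at most $3(1+\tau)$ on all of $G$.

If $j<s$, we use a sweep to add to $H$ all pairs with stretch above $1+\tau$ under $\phi_j$. These pairs were frozen, so there are few of them, and no later potential violates them. Each pair therefore exceeds stretch $1+\tau$ in at most one stage. Hence $\phi=\frac1s\sum_j\phi_j$ has stretch at most $(1+\tau)(1+2/s)$. The cheapest flow $f$ found in any round costs at most the average optimal value, which is $\langle q,\phi\rangle$.

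*Complexity.* Weights are not stored. Each is recomputed from the stored potentials in $O(\log^3n)$ time. To draw $\Gamma$, list the core and a rate-$\kappa$ sample of the other pairs, and thin these to the required probabilities. A stage takes $O(\kappa n^2\log^6n)+n^{1+o(1)}$ expected time. ∎

*Proof of Theorem 2.* Apply Lemma 1 with $q=m$, taking $G$ to be $A\times B$ together with the landmark pairs. Summing the stretch bound over an optimal plan gives $\langle m,\phi\rangle\le(1+2/s+O(1/\log n))\mathrm{OPT}$. ∎

## 3 Compressed Cost Representation

We now turn to Theorem 1. Assume that $1/\varepsilon\ge4$ is an integer and that $n$ is large in terms of $\varepsilon$. Smaller instances are stored and solved exactly. In error bounds, $O(\cdot)$ hides only absolute constants. The first scan stores the set $E_0$ of local pairs in $A\times B$.

**Parameters.** Put $W=e^{1/\varepsilon}$, $\theta_0=\varepsilon/W^2$ and $I=\lceil1/\theta_0\rceil$. Section 5 fixes integers $2=L_1<\dots<L_{I+1}$ and $J_1,\dots,J_I$ that depend only on $\varepsilon$. Draw $i$ uniformly from $\{1,\dots,I\}$, and write

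$$L=L_i,\qquad L^+=L_{i+1},\qquad J=J_i,\qquad R_0=4(1+\ln J)/\varepsilon.$$

Then draw the following independently:

- $\zeta$ uniformly from $[0,1)$, and $R$ uniformly from $[R_0,2R_0]$;
- $\theta\in[\theta_0,W\theta_0]$ with density $\varepsilon/\theta$;
- $\lambda$ uniformly from $\{\theta_0(\varepsilon/L)^j:1\le j\le L/\varepsilon\}$;
- a sequence of $J$ independent uniform points of $X$, called *centers*.

Let $\eta$ be the largest reciprocal of an integer with $\eta R_0\le\theta_0(\varepsilon/L)^{L/\varepsilon}$. In particular, $\eta R_0\le\lambda$.

**Construction.**

(i) *Bands.* For a non-landmark $u$, let $\sigma_u$ be the least number $W^{j+\zeta}$, $j\in\mathbb Z$, that is at least $r_u$. Points with equal $\sigma_u$ form a *band*. Note that $\theta\sigma_u\le\varepsilon r_u$.

(ii) *Radii.* Consider the least radius of a closed ball about $u$, in the shortest-path metric of $E_0$, that contains at least $L_j$ points. Let $\rho_j(u)$ be the smaller of this radius and $r_u$. For all $(a,b)\in A\times B$,

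$$|\rho_j(a)-\rho_j(b)|\le d(a,b).\tag{2}$$

For a local pair this is the triangle inequality. For a non-local pair both radii lie in $[0,d(a,b)]$.

(iii) *Hubs.* Process the points with $\rho_{i+1}(u)<r_u$ in increasing order of $\rho_{i+1}$. Select $u$ if its $L^+$ nearest points in $E_0$ are disjoint from those of every point already selected. The set $\Lambda$ of *hubs* consists of the selected points, the landmarks and the centers. Then $|\Lambda|\le2n/L^++o(n)$, and every $u$ has a hub within distance $2\rho_{i+1}(u)$.

(iv) *Classes.* As in the partition of [12], the center $z_u$ of $u$ is the first center in its band within distance $R\sigma_u$, if there is one. Call $u$ *light* if it has a center and $\rho_i(u)>\theta\sigma_u$. Light points with a common center form a *class*, so there are at most $J$ classes. Put $\Delta_u=2R_0\sigma_u$, which is at least $d(u,z_u)$.

(v) *Groups.* Within a class with band value $\sigma$, link the pairs of $E_0$ of length at most $\lambda\sigma$. The connected components are *groups*. A group has fewer than $L$ points, since otherwise its members would have $\rho_i\le L\lambda\sigma<\theta\sigma$. Choose a *representative* in each group, taking it from $A$ if the total of $m$ on the group is positive and from $B$ if it is negative. Obtain $m'$ from $m$ by moving each group's total to its representative.

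The graph $G$ contains every pair with a hub endpoint. It also contains a pair $(u,v)$ of non-light points if either

- $(u,v)\in E_0$, or
- $v$ lies in the band of $u$ and is strictly closer to $\ell_u$ than every center in that band.

Let $G^+$ be $G$ together with all pairs inside classes.

**Size of the representation.** Order the band of $u$ by distance from $\ell_u$. Its $j$-th point meets the last condition only if none of the first $j$ points is a center. This has probability $(1-j/2n)^J$, and these probabilities sum to at most $2n/J$.

We do not store $G$. A sweep reads the hub rows and sorts each landmark row to list the pairs just described. Its expected time and number of evaluations are

$$O(n^2/J+n^2/L^+)+o(n^2).\tag{3}$$

To test membership, it suffices to store, for each $u$, the distance from $\ell_u$ to the nearest center in the band of $u$.

**Lemma 2.** *Let $\Omega=\sum_{u\text{ light}}|m'(u)|\Delta_u$. Then*

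$$\mathbb E\big[\|m-m'\|_{E_0}+\|m'\|_{G^+}+\eta\Omega\big]\le(1+O(\varepsilon))\mathrm{OPT}.$$

*Proof.* With the groups and representatives fixed, all three terms are subadditive in $m$. We may therefore consider one unit sent from $a$ to $b$ by an optimal plan. Write $d=d(a,b)$ and $r=\min(r_a,r_b)$.

If $a$ and $b$ share a group, then $(a,b)\in E_0$ and the unit contributes $d$. Otherwise it contributes at most the $G^+$-distance from $a$ to $b$, plus a *charge* for each light endpoint $v$. The charge pays for moving between $v$ and its representative in both norms, and for the term $\eta\Delta_v$. It is at most

$$2L\lambda\sigma_v+\eta\Delta_v\le3L\lambda\sigma_v\le\theta\sigma_v\le\varepsilon(r+d).$$

We show that each of the following cases contributes $O(\varepsilon d)$ to the expected excess over $d$.

*Case 1: $r\le\varepsilon d$.* The landmark path (1) suffices. In the remaining cases $d<r/\varepsilon$.

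*Case 2: the bands differ.* This has probability at most $\varepsilon|\ln(r_a/r_b)|\le\varepsilon d/r$. By (1), the excess is $O(r+\varepsilon d)$. In the remaining cases, fix $\zeta$ and let $\sigma$ be the common band value.

*Case 3: the centers differ, or only one endpoint has a center.* Order the centers in the band by their distance to $\{a,b\}$. Suppose the $j$-th is the first in the random sequence to reach either endpoint, and reaches only one. Then $R\sigma$ lies in an interval of length at most $d$, and this center precedes the $j-1$ closer ones. So the case has probability at most $\sum_{j\le J}d/(jR_0\sigma)\le\varepsilon d/\sigma$. The excess is again $O(r+\varepsilon d)$, and $r\le\sigma$.

*Case 4: neither endpoint has a center.* We have $d(\ell_a,b)\le2\sigma/\varepsilon$. Every center in the band is farther than $(R_0-1)\sigma\ge3\sigma/\varepsilon$ from $\ell_a$. Hence $(a,b)\in G$, and there is no excess.

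*Case 5: the endpoints share a class.* The pair lies in $G^+$. A charge arises only if the groups differ, which requires $\lambda\sigma<d$. The possible values of $\lambda\sigma$ below $d$ sum to at most $2d$, and each has probability $\varepsilon/L$. The expected charge is at most $12\varepsilon d$.

*Case 6: the endpoints share a center, and one of them, $v$, is not light.* Then $\rho_i(v)\le\theta\sigma$. Put

$$g_i=\sum_{u\in\{a,b\}}\big(\rho_{i+1}(u)-\rho_i(u)\big).$$

The $g_i$ telescope, so $\mathbb Eg_i\le2\sigma/I\le2\theta_0\sigma$. Routing through the hub nearest to $v$ gives excess at most $5\theta\sigma+4g_i$, including the charge.

If the pair is non-local, then $\theta_0\sigma\le\theta\sigma\le\varepsilon d$, and we are done. If it is local and neither endpoint is light, it lies in $G$ and has no excess. Otherwise $\theta\sigma$ lies between $\rho_i(a)$ and $\rho_i(b)$. For fixed $i$, inequality (2) confines $\theta$ to an interval of length at most $d/\sigma$. Integrating against the density $\varepsilon/\theta$ bounds the expected excess by

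$$5\varepsilon d+\frac{4\varepsilon d}{\theta_0\sigma}\,\mathbb Eg_i\le13\varepsilon d.\qquad∎$$

## 4 Filtering the Second Scan

The graph $G$ is cheap to sweep, but $G^+\setminus G$ may have $\Theta(n^2)$ pairs. We replace these by a set $F$ of expected size $O(n)$ that the second scan can recognize. Throughout this section the construction of Section 3 is fixed.

### 4.1 Reduction to Matching

Call a representative $u$ a *source* if $m'(u)>0$ and a *sink* if $m'(u)<0$. Any two $G^+$-neighbors of a light non-hub point are adjacent in $G^+$. We can therefore shortcut an optimal flow for $m'$ so that no such point is interior to a flow path. Every pair of $G^+\setminus G$ that still carries flow is then a whole path, from a source to a sink of the same class.

If $\Omega=0$, this shows that $\|m'\|_G=\|m'\|_{G^+}$, and we take $F=\emptyset$. Otherwise rescale the masses so that $\Omega=2n/\eta$. Give each source or sink $u$ exactly $\lfloor|m'(u)|\Delta_u\rfloor$ copies, each standing for mass $1/\Delta_u$. The set $V$ of copies has size $N\in[\Omega/2,\Omega]$.

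Join copies of a source $a$ and a sink $b$ of the same class by an edge of cost $c(e)=d(a,b)/\Delta_a$. Reading the *row* of a copy reveals all its edges with at most $n$ evaluations. For an edge vector $x\ge0$, let $\partial x\in\mathbb R^V$ be its vector of vertex loads.

For a copy $v$ of $u$, define $q_v=\pm(\mathbf 1_u-\mathbf 1_{z_u})/\Delta_u$, with the plus sign for sources. Put

$$q(y)=m'-\sum_{v\in V}y_vq_v,\qquad\Phi(y)=\|q(y)\|_G.$$

Centers are hubs, so $\|q_v\|_G\le1$. Thus $\Phi$ is convex and 1-Lipschitz in $\ell_1$. If $x\ge0$ uses only copies of pairs in $F$, then

$$\|m'\|_{G\cup F}\le c\cdot x+\Phi(\partial x).\tag{4}$$

Conversely, take the shortcut optimal flow. Its part outside $G$ fits within the copies after we remove mass at most $1/\Delta_u$ at each representative $u$. Rerouting the removed mass through centers costs at most 2 per representative. Hence there is a fractional matching $x^*$, with loads $y^*=\partial x^*\in[0,1]^V$, such that

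$$c\cdot x^*+\Phi(y^*)\le\|m'\|_{G^+}+4n.\tag{5}$$

### 4.2 Subgradients from a Sample

**Lemma 3.** *Fix $y\in[0,1]^V$. From $N'=J|\Lambda|\eta^{-3}$ random coordinates of $y$ and $O(1/\eta)$ sweeps of $G$, we can compute $\psi\in[-1,1]^V$ such that*

$$\mathbb E\big[\Phi(y)-\Phi(y^*)-\langle\psi,y-y^*\rangle\big]\le O(\eta)(N+\Phi(0)).$$

*Proof.* Call a $G$-feasible potential *tight* if

$$\phi(u)=\min_{h\in\Lambda}\big(\phi(h)+d(h,u)\big)\text{ at sources},\qquad\phi(u)=\max_{h\in\Lambda}\big(\phi(h)-d(h,u)\big)\text{ at sinks}.$$

These equations hold automatically at hubs. The hubs are pairwise adjacent, and they are the only $G$-neighbors of a light non-hub point. So one sweep makes any feasible potential tight while preserving feasibility. Doing so only raises sources and lowers sinks.

For independent uniform copies $v_1,\dots,v_{N'}$, let

$$\hat q=q(\mathbf 1)+\frac N{N'}\sum_j(1-y_{v_j})q_{v_j}.$$

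Then $\mathbb E\hat q=q(y)$. Both demands are nonnegative at non-hub sources and nonpositive at non-hub sinks. Both norms are therefore attained by tight potentials.

We next count the ways a tight potential can act on the $q_v$. For a source $u$ in a class with center $z$ and scale $\Delta$,

$$\phi(u)-\phi(z)=\min_{h\in\Lambda}\big(\alpha_h+d(h,u)-d(h,z)\big),\qquad\alpha_h=\min\{2\Delta,\ \phi(h)-\phi(z)+d(h,z)\}\ge0.$$

The truncation at $2\Delta$ does not change the minimum: a truncated term is at least $\Delta$, while the term for $h=z$ is at most $\Delta$. Sinks are symmetric. Round each $\alpha_h$ to a multiple of $\eta\Delta$. This shows that the vectors $(\langle q_v,\phi\rangle)_{v\in V}$ have an $\eta$-net in $\ell_\infty$ of size at most $(3/\eta)^{2J|\Lambda|}$. Hoeffding's inequality and a union bound over the net give

$$\mathbb E\sup_{\phi\text{ tight}}|\langle\hat q-q(y),\phi\rangle|\le2\eta N+O\Big(N\sqrt{J|\Lambda|\ln(3/\eta)/N'}\Big)=O(\eta N).$$

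Apply Lemma 1 to $\hat q$ with $s=1/\eta$, divide the potential by $1+3\eta$, and make it tight. The result $\phi$ satisfies $\langle\hat q,\phi\rangle\ge(1-3\eta)\|\hat q\|_G$. Since $\|\hat q\|_G\le\Phi(0)+2N$,

$$\mathbb E[\Phi(y)-\langle q(y),\phi\rangle]\le O(\eta)(N+\Phi(0)).$$

Set $\psi_v=-\langle q_v,\phi\rangle$. Feasibility gives $\Phi(y^*)\ge\langle q(y),\phi\rangle+\langle\psi,y^*-y\rangle$, and the lemma follows. ∎

### 4.3 Screening Edges

The next lemma preserves a large matching inside a set $S$ after examining only a few vertices.

**Lemma 4.** *Fix a bipartite graph $\Gamma$ on $V$, a set $S\subseteq V$, a rate $\gamma\in(0,1]$ and a positive integer $1/\delta$. Read the rows of $\lceil\gamma N\rceil$ random vertices and test them for membership in $S$. We can then build an $O(N)$-word rule that keeps or rejects any given edge of $\Gamma$ in constant time, with the following properties.*

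*(i) Every vertex has at most $1/(\gamma\delta)$ kept edges in expectation.*

*(ii) If $M$ is the size of a largest matching of kept edges inside $S$, then the total mass of $x^*$ on $\Gamma[S]$ is at most $3\,\mathbb EM/\delta+5\delta N$.*

*Proof.* All vertices start *active*. In each of $k=\lceil\gamma N\rceil$ steps, pick a uniform vertex $u$. If $u$ is active, each active neighbor of $u$ receives a *hit*, which is *strong* if $u\in S$. A vertex retires after its first strong hit or its $(1/\delta)$-th hit, whichever comes first. Let $\tau_v$ count the steps at whose start $v$ is active.

Draw independent uniform $\xi_v\in[0,1)$. The *coin* of an edge $(u,v)$ is $\xi_u+\xi_v \bmod 1$. Coins are uniform and pairwise independent. Keep the edge if its coin is below $\min(\tau_u,\tau_v)/k$.

For the analysis, give the edge weight $\omega_{uv}=\min(\tau_u,\tau_v)/N$. Let $\omega(v)$ be the total weight at $v$, and $\omega_S(v)$ the weight of its edges into $S$. Then $\omega(v)$ is the sum, over all steps, of the conditional probability that $v$ is hit. Thus $\mathbb E\omega(v)$ is the expected number of hits at $v$, which is at most $1/\delta$. This proves (i).

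Likewise, $\omega_S(v)=\sum_t\beta_t$, where $\beta_t$ is the conditional probability of a strong hit at $v$ in step $t$. A vertex receives at most one strong hit. So, given the history before step $t$, the expectation of $\sum_{t'\ge t}\beta_{t'}$ is at most 1. Hence

$$\mathbb E\omega_S(v)\le1,\qquad\mathbb E\omega_S(v)^2\le2\,\mathbb E\sum_t\beta_t\sum_{t'\ge t}\beta_{t'}\le2.$$

Since $\sum_{v\in S}\omega(v)=\sum_{u\in V}\omega_S(u)$, the set $S$ receives at most $N$ hits in expectation. So in expectation at most $\delta N$ of its vertices receive $1/\delta$ hits. If $Y$ is the total weight of $\Gamma[S]$, the expected number of strongly hit vertices of $S$ is $2\,\mathbb EY$.

Mark an edge of $\Gamma[S]$ if its coin is below $\delta\omega_{uv}$. Marked edges are kept, and those that meet no other marked edge form a matching. By pairwise independence,

$$\mathbb EM\ge\delta\,\mathbb EY-\delta^2\sum_{v\in S}\mathbb E\omega_S(v)^2\ge\delta\,\mathbb EY-2\delta^2N.$$

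Thus at most $2\,\mathbb EM/\delta+5\delta N$ vertices of $S$ retire in expectation. Each carries mass at most 1 in $x^*$. Every edge of $\Gamma$ between the other vertices of $S$ is kept. By integrality of bipartite matching, $x^*$ has mass at most $M$ on those edges. ∎

### 4.4 The Simulated Algorithm

**Algorithm.** Put

$$K=(2/\eta+1)^2,\qquad\delta=\eta/K,\qquad C=24K/(\delta\eta),\qquad T=(C/\eta)^2.$$

We define loads $y_t\in[0,1]^V$ and prices $p_t\in[-1,1]^V$, starting from $y_1=p_1=0$. These vectors are never computed in full. Instead, the pair $(y_t(v),p_t(v))$ can be recovered for any one vertex $v$ by reading $Q_t$ rows, where $Q_1=0$.

Let $\gamma_t=\varepsilon\eta/(KT(Q_t+1))$, and let $D_t$ be the least power of two that is at least $K/(\gamma_t\delta^3)$. The *reduced cost* of an edge $e=(u,v)$ is $c_t(e)=c(e)+p_t(u)+p_t(v)$. Round $t\le T$ has four steps.

(i) **Screen.** For each of the $K$ pairs of integers $j,j'\in[-1/\eta,1/\eta]$, apply Lemma 4 with rate $\gamma_t$. Take $\Gamma$ to be the edges with $c(e)\le-(j+j'+1)\eta$. Take $S$ to be the source copies with $p_t\le j\eta$ and the sink copies with $p_t\le j'\eta$. Store the $K$ rules, and let $F_t$ be the set of edges kept by at least one of them.

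(ii) **Match.** Let $P_t$ consist of the edges of $F_t$ with $c_t\le-\eta$ whose endpoints both have $F_t$-degree at most $D_t$. Give each the value $1/D_t$. In each of $\log_2D_t$ parallel steps, double every edge whose endpoints both have load at most $1/2$. Call the result $\hat x_t$, and put $x_t=C\hat x_t$.

(iii) **Sample.** Apply Lemma 3 to $y_t$, and store the resulting vector $\psi_t$.

(iv) **Update.** Clipping each coordinate, define

$$y_{t+1}=\operatorname{clip}_{[0,1]}\big(y_t-\eta(\psi_t-p_t)\big),\qquad p_{t+1}=\operatorname{clip}_{[-1,1]}\big(p_t+\eta C^{-2}(\partial x_t-y_t)\big).$$

Let $F\subseteq A\times B$ contain the pairs that have a copy in some $F_t$.

**Complexity.** Steps (ii) and (iv) are evaluated only on demand. The row of a vertex, together with the stored rules, reveals its edges in $F_t$. The load $\partial x_t(v)$ depends only on vertices reachable from $v$ in $\log_2D_t+1$ steps through vertices of $F_t$-degree at most $D_t$. We read their rows and recover their states recursively. So we may take

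$$Q_{t+1}=(D_t+1)^{\log_2D_t+1}(Q_t+1).$$

The numbers $Q_t$, $\gamma_t$ and $D_t$ depend only on $\varepsilon$ and $\eta$. In particular, they do not depend on $n$ or $L^+$.

For fixed $\varepsilon$, the stored rules and vectors occupy $O(n)$ words, and Lemma 4(i) gives $\mathbb E|F|=O(n)$. A scan collects $F$ in $O(KTN^2)=O(n^2)$ time by testing all copies of each pair.

**Lemma 5.** $\mathbb E\|m'\|_{G\cup F}\le(1+O(\eta))\|m'\|_{G^+}+O(\eta)\Omega.$

*Proof.* Fix the history before round $t$. The doubling process keeps all loads at most 1. When it ends, every edge of $P_t$ has an endpoint of load above $1/2$. Hence every matching in $P_t$ has size at most $4\|\hat x_t\|_1$. By Markov's inequality, in expectation at most $\delta^2N$ vertices have $F_t$-degree above $D_t$.

Every edge of each graph $\Gamma[S]$ in step (i) has $c_t\le-\eta$. Each call to Lemma 4 therefore has $\mathbb EM\le4\,\mathbb E\|\hat x_t\|_1+\delta^2N$. Conversely, every edge with $c_t\le-3\eta$ lies in one of these graphs, as we see by rounding its two prices up to multiples of $\eta$. Summing Lemma 4(ii) over the $K$ calls gives

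$$x^*(\{c_t\le-3\eta\})\le\frac{12K}{\delta}\,\mathbb E\|\hat x_t\|_1+8\eta N.$$

We have $c_t\ge-2$ on every edge, and $c_t\cdot x_t\le-\eta C\|\hat x_t\|_1$. The choice of $C$ then yields

$$\mathbb E\big[c\cdot x_t+\langle p_t,\partial x_t\rangle\big]\le c\cdot x^*+\langle p_t,y^*\rangle+19\eta N.\tag{6}$$

The updates in step (iv) are projected gradient steps. In one coordinate, suppose the step size is $\alpha$, the gradients are bounded by $g$, and the comparison point is within distance 1 of the start. Then the regret over $T$ steps is at most $1/(2\alpha)+\alpha g^2T/2$ [20]. Here $g=2$ for $y$ and $g=C$ for $p$, so

$$\sum_t\langle\psi_t-p_t,\,y_t-y^*\rangle\le O(\eta TN),$$

$$\Big\|\sum_t(\partial x_t-y_t)\Big\|_1\le\sum_t\langle p_t,\partial x_t-y_t\rangle+O(\eta TN).$$

Add these two inequalities to (6) and Lemma 3, summed over $t$. All inner products cancel. Writing $\bar x$ and $\bar y$ for the averages and using convexity of $\Phi$, we get

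$$\mathbb E\big[c\cdot\bar x+\Phi(\bar y)+\|\partial\bar x-\bar y\|_1\big]\le c\cdot x^*+\Phi(y^*)+O(\eta)(N+\Phi(0)).$$

By the Lipschitz bound and (4), the left side is at least $\mathbb E\|m'\|_{G\cup F}$. On the right, apply (5) together with $\Phi(0)\le\Phi(y^*)+N$, $N\le\Omega$ and $4n=2\eta\Omega$. ∎

## 5 The Two-Scan Algorithm

We now prove Theorem 1. The first scan collects $E_0$. We then build the representation of Section 3 and the rules of Section 4, and the second scan collects $F$. Finally, we apply Lemma 1 to the demand $m$ on $G\cup E_0\cup F$ with $s=1/\varepsilon$, and turn the flow into a plan.

**Approximation guarantee.** The plan costs at most

$$(1+3\varepsilon)\big(\|m-m'\|_{E_0}+\|m'\|_{G\cup F}\big).$$

The triangle inequality gives $\|m-m'\|_{E_0}+\|m'\|_{G^+}\ge\mathrm{OPT}$. Lemma 2 therefore also implies $\mathbb E[\eta\Omega]\le O(\varepsilon)\mathrm{OPT}$. Since $\eta\le\varepsilon$, Lemmas 2 and 5 bound the expected cost by $(1+O(\varepsilon))\mathrm{OPT}$.

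**Choice of constants.** Outside the two scans, evaluations have three sources, apart from terms that are $o(n^2)$.

- Screening reads $\sum_tK\lceil\gamma_tN\rceil(Q_t+1)\le4\varepsilon n$ rows.
- The samples for Lemma 3 read at most $TQ_TJ|\Lambda|\eta^{-3}$ rows.
- There are $O(T/\eta)$ sweeps of $G$, each bounded by (3).

Given $L=L_i$, we first choose $J=J_i$ so that $T/(\eta J)\le\varepsilon$. This is possible because, for fixed $\varepsilon$ and $L$, we have $1/\eta=O(\log J)$, and $T$ is polynomial in $1/\eta$. This choice fixes $\eta$, $T$ and $Q_T$. We then choose $L_{i+1}>L_i$ with

$$L_{i+1}\ge TQ_TJ\eta^{-3}/\varepsilon.$$

Starting from $L_1=2$, this defines all the constants. For every $i$, the three sources total $O(\varepsilon)n^2$ evaluations in expectation. For fixed $\varepsilon$, the expected time is $O(n^2)$ and the expected space is $n^{1+o(1)}$.

**Meeting the evaluation budget.** In the second scan, skip the rows of $\lceil\sqrt\varepsilon\,n\rceil$ points of $A$, chosen uniformly and independently of everything else. Each pair of $F\setminus E_0$ is then lost with probability $O(\sqrt\varepsilon)$. Such a pair is non-local, so (1) replaces it by a path at most three times as long. The expected cost becomes $(1+O(\sqrt\varepsilon))\mathrm{OPT}$.

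Stop the algorithm if the evaluations outside the scans would exceed $\sqrt\varepsilon\,n^2$. Also stop it if its time or space exceeds $1/\varepsilon$ times the expected bound. By Markov's inequality, it is stopped with probability $O(\sqrt\varepsilon)$. The number of evaluations is now at most $2n^2$ on every run.

No plan costs less than OPT. Markov's inequality, applied to the excess cost, shows that a plan of cost at most $(1+\varepsilon^{1/4})\mathrm{OPT}$ is returned with probability $1-O(\varepsilon^{1/4})$. Running the algorithm with $\varepsilon$ replaced by a sufficiently small multiple of $\varepsilon^4$ proves Theorem 1. ∎
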